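# A Short Proof of Convergence for End-to-End Deep Contrastive Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wen (2020) showed that gradient descent, run simultaneously on two wide deep ReLU encoders, makes the gradient of the contrastive loss with respect to the encoder outputs small in polynomial time. That proof rests on a long chain of perturbation lemmas imported from the supervised theory. We give a short, self-contained proof in which one induction over the layers replaces this chain. The induction follows a directional derivative of the network, measured by the Euclidean norm of its $s$ largest coordinates. The step sizes and the number of iterations are those of the original theorem, and the required width is smaller.

## 1 Introduction

Contrastive learning trains a query encoder and a key encoder on unlabeled data, so that the query of each example matches its own key better than the keys of other examples. In end-to-end training (He et al., 2020), both encoders move at every step. The loss depends on products of their outputs, so it is neither convex nor globally smooth in those outputs. The ReLU activations also make the outputs non-smooth in the weights.

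Wen (2020) proved that this method nevertheless finds an approximate stationary point in output space. The argument combines gradient bounds with a semi-smoothness inequality for the pair of networks. It relies on the forward, intermediate and backward perturbation lemmas of Allen-Zhu et al. (2019), and on the gradient-region lemmas of Zou and Gu (2019). This raises a question: *how much of that theory does the result need?*

We show that textbook probability and one recursion suffice.

- We prove Wen's theorem without quoting any result about neural networks. The entire perturbation analysis is one induction (Lemma C.1). It bounds the movement of the hidden layers, the number of activations that switch, and the change of the Jacobian at the same time.
- The loss enters only through its initial value, its nonnegativity, and bounds on its first two derivatives on a ball. We need no formula for its gradient and no rearrangement of sums over negative samples.

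## 2 Related Work

### Unsupervised Contrastive Learning

The setting and the theorem are due to Wen (2020), and we know of no other proof of that theorem. Merad et al. (2020) treat a single encoder. They invoke the convergence theorem of Allen-Zhu et al. (2019) and assume that the output norms stay bounded above and below during training. They also observe that the loss is smooth on bounded sets of outputs, as we do in Lemma 4.4. Anil et al. (2024) study when the tangent kernel stays nearly constant under contrastive losses.

### Optimization of Deep Learning

Deducing convergence from a well-conditioned, nearly constant Jacobian is a standard scheme (Jacot et al., 2018; Oymak and Soltanolkotabi, 2020). For deep ReLU networks, the difficulty is to prove near-constancy with polynomial dependence on the depth.

Allen-Zhu et al. (2019) and Zou et al. (2020) achieved this with two ideas that we also use: few activations switch, and products of the initial layers are small between sparse vectors. They estimate forward and backward perturbations separately. The recent Jacobian estimate of Anand et al. (2026, Lemmas E.28 and E.29) likewise uses a count of switched activations followed by a backward estimate. What we add is the choice of quantity and norm that merges these steps.

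Our estimates at initialization use known techniques, and we prove them in full.

- Layerwise concentration of inner products appears in Daniely et al. (2016).
- The sign symmetry in Lemma B.1(d) appears in Allen-Zhu et al. (2019) and Hanin and Nica (2020).
- Oymak and Soltanolkotabi (2020) count switches through the smallest pre-activations of a shallow network.
- They and Nguyen et al. (2021) bound kernel eigenvalues through Hadamard powers.
- The rate $\delta/\sqrt{\log n}$ for the ReLU derivative kernel is known; see Becchetti et al. (2026, Remark 4.7) and the work cited there.

## 3 Preliminaries

### 3.1 Notations

We write $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm of a linear map. A tuple of matrices carries the Frobenius norm $\|\cdot\|_F$ of all its entries, and $\mathcal B(W,\omega)$ is the closed ball in that norm. A vector is *$s$-sparse* if it has at most $s$ nonzero entries. The letters $c,C$ denote positive absolute constants that may change from line to line.

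### 3.2 Problem Setup

The training set is $S=\{x_1,\dots,x_n\}\subset\mathbb R^{\mathfrak b}$, and $\sigma(t)=\max(t,0)$.

**Definition 3.1 (Architecture and initialization).** For $L\ge2$, let
$$f_W(x)=W_L\,\sigma(\cdots\sigma(W_1\sigma(W_0x))),$$
where $W_0\in\mathbb R^{m\times\mathfrak b}$, $W_1,\dots,W_{L-1}\in\mathbb R^{m\times m}$ and $W_L\in\mathbb R^{d\times m}$. The query encoder is $f_W$ and the key encoder is $f_\theta$. All entries of $W^{(0)}$ and $\theta^{(0)}$ are independent. They have law $\mathcal N(0,2/m)$ in layers $0,\dots,L-1$ and law $\mathcal N(0,1/d)$ in layer $L$.

Put $F(W)=(f_W(x_i))_{i\le n}\in\mathbb R^{nd}$. Let $J_W$ be the Jacobian of $F$ given by the chain rule with $\sigma'(t)=\mathbf 1\{t\ge0\}$.

**Definition 3.2 (Contrastive loss).** Fix the number of negative samples $1\le k\le n-1$. For queries $q_i$ and keys $k_i$ in $\mathbb R^d$, set
$$\Phi\big((q_i)_i,(k_i)_i\big)=\frac1n\sum_{i=1}^n\mathbb E_I\log\sum_{j\in I\cup\{i\}}\exp\big(q_i^\top(k_j-k_i)\big)\ \ge 0,$$
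where $I$ is a uniform $k$-subset of $\{1,\dots,n\}\setminus\{i\}$. The training loss is $L_S(W,\theta)=\Phi(F(W),F(\theta))$.

**Algorithm 1 (End-to-end gradient descent).** For $t=0,\dots,T-1$,
$$W^{(t+1)}=W^{(t)}-\eta\nabla_WL_S(W^{(t)},\theta^{(t)}),\qquad \theta^{(t+1)}=\theta^{(t)}-\gamma\nabla_\theta L_S(W^{(t)},\theta^{(t)}).$$

### 3.3 Assumptions

**Assumption 1 (Normalization).** $\|x_i\|=1$ for all $i$.

**Assumption 2 (Non-degeneracy).** $\|x_i-x_j\|\ge\delta$ for all $i\ne j$, where $0<\delta\le1/L$.

The case $\delta\le O(1/L)$ reduces to this one on dividing $\delta$ by a constant. We write $\nu=\log(n/\delta)$. Then $\nu\ge\max(\log 2n,\log L)>1$, and every fixed power of $\nu$ is $O(n/\delta)$.

## 4 Main Theory

**Definition 4.1 (loss-vectors).** Let $\mathbf{loss}=(\widetilde{\mathbf{loss}},\widehat{\mathbf{loss}})=\nabla\Phi(F(W),F(\theta))$, split into its query and key parts. Thus $\nabla_WL_S=J_W^\top\widetilde{\mathbf{loss}}$ and $\nabla_\theta L_S=J_\theta^\top\widehat{\mathbf{loss}}$. Its value at step $t$ is $\mathbf{loss}^{(t)}$.

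The step size and running time in Wen's theorem have the orders
$$\eta_*=\frac{d\varepsilon^2\delta^2}{n^7L^2km},\qquad T_*=\frac{n^{10}L^2k}{\delta^3\varepsilon^4}.$$

**Theorem 4.2.** There is an absolute constant $A_0\ge1$ such that for each $A\ge A_0$ there are $c_A\in(0,1)$ and $C_A$ with the following property. Let $\varepsilon\in(0,1)$, let Assumptions 1 and 2 hold, and suppose that
$$m\ge C_A\,n^7L^{10}d\,\delta^{-5}\varepsilon^{-2},\qquad d\ge\log m. \tag{4.1}$$
Run Algorithm 1 with
$$\eta,\gamma\le c_A\eta_*,\qquad \eta T,\ \gamma T\in[A_0\eta_*T_*,\ A\eta_*T_*]. \tag{4.2}$$
Then, with probability at least $1-1/m$,
$$\frac1T\sum_{t=0}^{T-1}\|\mathbf{loss}^{(t)}\|\le\frac\varepsilon n .$$

This contains Theorem 4.2 of Wen (2020), as follows.

*Step sizes and time.* Take $A=3A_0$, any $\eta,\gamma\in[c_A\eta_*/2,c_A\eta_*]$, and $T=\lceil2A_0T_*/c_A\rceil$. Then (4.2) holds with $\eta,\gamma=\Theta(\eta_*)$ and $T=\Theta(T_*)$.

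*Width and output dimension.* Wen's statement displays $d\ge\Omega(\log^2m)$, and the discussion after it specifies $d=\Theta(\log^2m)$. For such $d$, the original condition $m\ge\Omega(n^{15}L^{12}(\log m)^5\delta^{-5}\varepsilon^{-2})$ implies (4.1). So does the version with $n^{12}$ in Wen's appendix.

Condition (4.1) also admits every larger $d$ covered by the original proof. That proof needs the trajectory radius $n^{7/2}\sqrt d/(\delta\varepsilon\sqrt m)$ to be $O(\delta^{3/2}n^{-3}L^{-6}(\log m)^{-3/2})$, which means $m\ge\Omega(n^{13}L^{12}d(\log m)^3\delta^{-5}\varepsilon^{-2})$. Neither proof treats $d$ arbitrarily large relative to $m$.

*Normalization.* Wen defines $\mathbf{loss}$ as we do, but computes with $n$ times this vector. The bound $\varepsilon/n$ gives the theorem under both conventions.

### 4.1 Main Technical Lemmas

The first lemma concerns one encoder and does not involve the loss.

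**Lemma 4.3 (Jacobian bounds).** Assume (4.1) with a sufficiently large absolute constant. For suitable absolute constants $c$ and $C\ge 1$, put
$$\omega^2=\frac{c\,\delta^3}{n^3L^{10}\nu^{10}},\qquad \mu^2=\frac{c\,\delta}{\sqrt{\log2n}}\cdot\frac md,\qquad \Lambda^2=CnL\nu\,\frac md .$$
With probability at least $1-1/(2m)$, we have $\|f_{W^{(0)}}(x_i)\|\le8$ for all $i$, and
$$\|J_W\|\le\Lambda,\qquad \|J_W^\top g\|\ge\mu\|g\|,\qquad \|J_W-J_{W'}\|\le\mu/4$$
for all $W,W'\in\mathcal B(W^{(0)},\omega)$ and all $g\in\mathbb R^{nd}$.

The second concerns the loss and does not involve the encoders.

**Lemma 4.4 (Smoothness).** On the ball of radius $B\ge1$ about the origin of $\mathbb R^{2nd}$, we have $\|\nabla\Phi\|\le2B$ and $\nabla^2\Phi\preceq4B^2\,\mathrm{Id}$.

## 5 Proof Techniques

### 5.1 Key Facts

We rescale the last layer so that all layers have initial variance $2/m$. Put $V_l=W_l$ for $l<L$ and $V_L=\sqrt{2d/m}\,W_L$. Given a direction $\Delta$ in weight space, define $U$ from $\Delta$ in the same way. Since $2d\le m$, this rescaling does not increase norms.

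Fix an input $x_i$ and suppress the index $i$. The forward pass is
$$h_{-1}=x_i,\qquad z_l=V_lh_{l-1},\qquad h_l=\sigma(z_l),\qquad D_l=\operatorname{diag}(\sigma'(z_l)).$$
The chain-rule derivative $y_l=y_l(W,\Delta)$ of $z_l$ in the direction $\Delta$ satisfies
$$y_0=U_0x_i,\qquad y_l=U_lh_{l-1}+V_lD_{l-1}y_{l-1}. \tag{5.1}$$
It is linear in $\Delta$, and the $i$-th block of $J_W\Delta$ is $\sqrt{m/(2d)}\,y_L$.

**Fact 1 (Integration).** For $0\le l\le L$,
$$z_l(W+\Delta)-z_l(W)=\int_0^1y_l(W+t\Delta,\Delta)\,dt .$$
In particular, $F(W+\Delta)-F(W)=\int_0^1J_{W+t\Delta}\Delta\,dt$.

*Proof.* If $u(t)$ is continuous and piecewise polynomial, so is $\sigma(u(t))$. Its derivative is $\sigma'(u)u'$ at all but finitely many $t$, because both expressions vanish on any piece where $u\equiv0$. Apply this to each coordinate, layer by layer. ∎

For an integer $s$ with $d\le s\le m$, define
$$\|v\|_*=\max_{|I|\le s}\|v_I\|,\qquad \alpha=\sqrt{s/m},$$
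where $v_I$ is the restriction of $v$ to the coordinates in $I$. This is a norm, it is at most $\|v\|$, and it equals $\|v\|$ on $\mathbb R^d$.

**Fact 2 (The top-$s$ norm).** For $v\in\mathbb R^m$ we have $\|v\|\le(2/\alpha)\|v\|_*$. If a matrix $P$ satisfies $\|Pv\|_*\le K\alpha\|v\|$ for all $s$-sparse $v\in\mathbb R^m$, then $\|Pv\|_*\le2K\|v\|$ for all $v\in\mathbb R^m$.

*Proof.* Split the coordinates into at most $2/\alpha^2$ blocks of size at most $s$. For the first claim, sum the squared norms of the blocks. For the second, use the triangle and Cauchy–Schwarz inequalities. ∎

### 5.2 Proof Overview of Technical Lemmas

Suppose $\|y_a\|_*$ is bounded throughout the ball for every layer $a<b$. By Fact 1, $z_a$ moves little in the norm $\|\cdot\|_*$. Any $s$ of its initial coordinates have a larger norm than this movement, so fewer than $s$ of them change sign.

The error that these switches introduce into (5.1) is therefore an $s$-sparse vector of length at most $\|y_a\|_*$. The later layers shrink such a vector by a factor of about $\alpha$ in the norm $\|\cdot\|_*$. Hence $y_b$ stays close to its initial value, which continues the induction. At $b=L$, this says that the Jacobian is nearly constant.

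Appendix B proves the facts needed at initialization, and Appendix C carries out the induction. Lemma 4.4 is a direct differentiation, given in Appendix D.

### 5.3 Proof Sketch of Theorem 4.2

By Lemma 4.3, the change of the Jacobian costs at most a quarter of the first-order decrease in a gradient step. By Lemma 4.4, the curvature of $\Phi$ costs at most another quarter. Since $\Phi\ge0$, the sum of the squared gradient norms is bounded. This keeps the iterates in the ball, and the lower bound on $J_W^\top$ turns it into a bound on the loss-vectors. Appendix A gives the full argument.

## 6 Conclusion and Future Work

The convergence of end-to-end contrastive training follows from elementary estimates at initialization, one induction, and the usual descent argument. Two questions remain outside this proof.

- We bound the outputs only through the distance the weights travel. A bound logarithmic in $1/\varepsilon$ would allow much larger steps.
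- When $d$ is comparable to $m$, our estimates no longer keep the weights near their initial values. That regime needs a different argument.

# Appendix

## A Proof of the Main Theorem

With probability at least $1-1/m$, Lemma 4.3 holds for both encoders. We work on this event. Write $w_t=(W^{(t)},\theta^{(t)})$, $\eta_+=\max(\eta,\gamma)$ and $\eta_-=\min(\eta,\gamma)$.

Initially $|q_i^\top(k_j-k_i)|\le128$, so
$$L_S(w_0)\le\Gamma:=128+\log(k+1)\le C\min(k,\log2n).$$

**Parameters.** Put $R^2=8\Gamma\eta_+T$ and $B=2\Lambda R$. Since $\eta_*T_*=n^3d/(\delta\varepsilon^2m)$, conditions (4.1) and (4.2) give
$$R^2\le\frac{CA\,\nu n^3d}{\delta\varepsilon^2m}\le\omega^2,\qquad \eta_+\Lambda^2B^2\le CAc_A\,\frac{\delta\nu^2\Gamma}{n^2k}\le\frac18 \tag{A.1}$$
when $C_A$ is large and $c_A$ is small. Here we used $\nu^{11}\le Cn/\delta$.

The lower bound in (4.2) gives $\Lambda^2R^2\ge128n$, so the initial pair of outputs has norm at most $\Lambda R$. By Fact 1, the map $(W,\theta)\mapsto(F(W),F(\theta))$ is $\Lambda$-Lipschitz on $\mathcal B(w_0,R)$. Its values there have norm at most $B$.

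**One step.** Suppose $w_t,w_{t+1}\in\mathcal B(w_0,R)$. Let $\nabla_W,\nabla_\theta$ be the gradients at $w_t$, and put
$$G_t=\eta\|\nabla_W\|_F^2+\gamma\|\nabla_\theta\|_F^2 .$$
Then $\|w_{t+1}-w_t\|_F^2\le\eta_+G_t$. Fact 1 and Lemma 4.3 give
$$\big\langle\widetilde{\mathbf{loss}}^{(t)},F(W^{(t+1)})-F(W^{(t)})\big\rangle\le-\eta\|\nabla_W\|_F^2+\frac\mu4\|\widetilde{\mathbf{loss}}^{(t)}\|\cdot\eta\|\nabla_W\|_F\le-\frac34\eta\|\nabla_W\|_F^2 .$$
The same holds for the key encoder. Taylor's formula for $\Phi$, Lemma 4.4 and (A.1) now yield
$$L_S(w_{t+1})-L_S(w_t)\le-\tfrac34G_t+2B^2\Lambda^2\eta_+G_t\le-\tfrac12G_t. \tag{A.2}$$

**The trajectory.** Suppose $w_0,\dots,w_t\in\mathcal B(w_0,R)$ with $t<T$. Since $L_S\ge0$, (A.2) gives $\sum_{r<t}G_r\le2\Gamma$. By Cauchy–Schwarz,
$$\|w_t-w_0\|_F\le\sqrt{2\Gamma\eta_+T}=R/2 .$$
By the two lemmas and (A.1), the next step has length at most $\eta_+\Lambda\cdot2B=4\eta_+\Lambda^2R\le R/2$. Hence $w_{t+1}\in\mathcal B(w_0,R)$. By induction, (A.2) holds for all $t<T$.

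**Conclusion.** Lemma 4.3 gives $G_t\ge\eta_-\mu^2\|\mathbf{loss}^{(t)}\|^2$. Therefore
$$\frac1T\sum_{t<T}\|\mathbf{loss}^{(t)}\|^2\le\frac{2\Gamma}{\eta_-T\mu^2}\le\frac{C(\log2n)^{3/2}\varepsilon^2}{A_0n^3}\le\frac{\varepsilon^2}{n^2}$$
for a large absolute constant $A_0$. The theorem follows by Cauchy–Schwarz. ∎

## B Auxiliary Lemmas

We use four standard tools. The first three are in Vershynin (2018, Chapters 2 and 4), and the last is in Cho and Saul (2009).

- **Bernstein's inequality.** The average of $m$ i.i.d. variables of sub-exponential norm at most $\beta$ deviates from its mean by more than $t\in(0,\beta]$ with probability at most $2e^{-cmt^2/\beta^2}$. A variable bounded in absolute value by $|XY|$, with $X,Y$ standard Gaussian, has sub-exponential norm at most $C$.
- **Chernoff's bound.** A binomial variable $N$ satisfies $\mathbb P(N\ge t)\le(e\,\mathbb EN/t)^t$ for $t>\mathbb EN$.
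- **Nets.** The unit sphere of $\mathbb R^p$ has a $1/4$-net of size at most $9^p$. For any matrix $P$, we have $\|P\|\le2\max|u^\top Pv|$ with $u,v$ ranging over such nets. If $P$ is symmetric, one may take $u=v$.
- **Gaussian identities.** If $X,Y$ are jointly Gaussian and standard with correlation $\rho$, then
$$\mathbb P(X\ge0,Y\ge0)=\frac14+\frac{\arcsin\rho}{2\pi},\qquad \psi(\rho):=2\,\mathbb E\,\sigma(X)\sigma(Y)=\frac{\sqrt{1-\rho^2}+(\pi-\arccos\rho)\rho}{\pi}.$$

**Parameters.** Put
$$\lambda=\frac{c_1\delta}{\sqrt{\log2n}},\qquad s=\Big\lfloor\frac{c_0\,\delta m}{nL^3\nu^3}\Big\rfloor,\qquad K=C_0\sqrt{\log(em/s)} .$$
The absolute constants $C_0\ge1$ and $c_1\le1$ come from parts (d) and (e) below. We choose $c_0\le1$ after them, and the constant in (4.1) last. By (4.1),
$$s,\quad m\delta^4/L^2,\quad m\lambda^2/n^3\quad\text{all exceed any prescribed constant multiple of } d\ge\log m. \tag{B.1}$$
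We have $K^2\le8C_0^2\log(2e/c_0)\,\nu$ and $\lambda\ge c_1\delta/\nu$. Since $\sqrt{c_0}\log(2e/c_0)\to0$ as $c_0\to0$, a small $c_0$ ensures
$$LK\alpha\le K^2L^{3/2}\alpha\le\frac1{200}\sqrt{\lambda/n}\le\frac1{200}. \tag{B.2}$$

A bar denotes a value at initialization. For $0\le a<b\le L$, let
$$P_{b,a}=\bar V_b\,(\bar D_{b-1}\bar V_{b-1})\cdots(\bar D_{a+1}\bar V_{a+1}),$$
so that $P_{a+1,a}=\bar V_{a+1}$.

**Lemma B.1 (Initialization).** With probability at least $1-1/(2m)$, the following hold for all training inputs, all $0\le l<L$ and all $0\le a<b\le L$.

- **(a)** $\frac12\le\|\bar h_l\|\le2$. For two distinct inputs, the cosine of the angle between their vectors $\bar h_l$ lies in $[0,1-\delta^2/8]$.
- **(b)** $\|f_{\bar W}(x_i)\|\le8$.
- **(c)** Any $s$ coordinates of $\bar z_l$ have Euclidean norm greater than $\alpha^3/50$.
- **(d)** $\|P_{b,a}v\|_*\le K\alpha\|v\|$ for every $s$-sparse $v$.
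- **(e)** $\|J_{\bar W}^\top g\|^2\ge\lambda(m/d)\|g\|^2$ for every $g\in\mathbb R^{nd}$.

*Proof.* We expose the layers in order. In (b)–(e) we bound the probability that (a) holds and the claim fails. Whenever we condition on earlier layers, we use only the part of (a) that they determine.

**(a)** Let $\xi=\delta^2/(32L)$. Let $h,h'$ be fixed nonzero inputs to layer $l$, possibly equal, with cosine $\rho$. By Bernstein's inequality,
$$\Big|\frac{\langle\sigma(\bar V_lh),\sigma(\bar V_lh')\rangle}{\|h\|\|h'\|}-\psi(\rho)\Big|\le\xi$$
except with probability $2e^{-cm\xi^2}$. Apply this to all pairs in each layer in turn. Since $\psi(1)=1$, each layer multiplies squared norms by a factor in $[1-\xi,1+\xi]$, which gives the norm bounds. The new cosine is at most $(\psi(\rho)+\xi)/(1-\xi)\le\psi(\rho)+4\xi$.

The function $\psi$ is increasing, with $\psi'(\rho)=1-\arccos(\rho)/\pi$. Since $\arccos(1-t)\le\pi\sqrt{t/2}$, we have $\psi'\ge1-\delta/2\ge1-1/(2L)$ on $[1-\delta^2/2,1]$. Hence
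$$\psi(1-t)\le1-t+\delta^2/(4L)\qquad\text{for }0\le t\le\delta^2/2 .$$
For distinct inputs, the upper bound on the cosine thus starts at $1-\delta^2/2$ and grows by at most $3\delta^2/(8L)$ in each of $L$ layers. The cosines are nonnegative because the entries of $\bar h_l$ are.

**(b)** Given the hidden layers, $\|f_{\bar W}(x_i)\|^2$ has the law of $\|\bar h_{L-1}\|^2\chi_d^2/d$. Since $\mathbb Ee^{\chi_d^2/4}=2^{d/2}$, Markov's inequality gives $\mathbb P(\chi^2_d>16d)\le e^{-3d}\le m^{-3}$.

**(c)** Given the earlier layers, the coordinates of $\bar z_l$ are i.i.d. centered Gaussians of variance at least $1/(2m)$. Their density is at most $\sqrt m$. Let $\tau=\alpha^2/(32\sqrt m)$. The expected number of coordinates in $[-\tau,\tau]$ is at most $s/16$. By Chernoff's bound, there are fewer than $s/2$ such coordinates, except with probability $(e/8)^{s/2}\le e^{-s/2}$. Any $s$ coordinates then have norm greater than $\tau\sqrt{s/2}>\alpha^3/50$.

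**(d)** Fix unit vectors $u,v$. Put $v_a=v$ and $v_l=\bar D_l\bar V_lv_{l-1}$ for $a<l<b$. Given the earlier layers, $\|v_l\|^2$ is an average of $m$ independent copies of
$$2\cdot\mathbf 1\{\zeta^\top\bar h_{l-1}\ge0\}\,(\zeta^\top v_{l-1})^2,\qquad \zeta\sim\mathcal N(0,\mathrm{Id}).$$
By the symmetry $\zeta\mapsto-\zeta$, the mean is $\|v_{l-1}\|^2$. Thus $\|v_l\|^2\le(1+1/L)\|v_{l-1}\|^2$ except with probability $2e^{-cm/L^2}$.

When all these inequalities hold, $u^\top P_{b,a}v=u^\top\bar V_bv_{b-1}$ is conditionally a centered Gaussian of variance at most $6/m$. By (B.2), $m/L^2\ge K^2s$. So $|u^\top P_{b,a}v|\le K\alpha/2$ except with probability $2Le^{-cK^2s}$.

Now let $u$ and $v$ range over $1/4$-nets of the unit spheres of all $s$-dimensional coordinate subspaces. If $b=L$, let $u$ range over a net of the sphere of $\mathbb R^d$ instead. The number of pairs is at most $(9em/s)^{2s}\le e^{7K^2s/C_0^2}$. For $C_0$ large, the union bound has probability at most $2Le^{-cK^2s/2}$. Outside this event, every submatrix of $P_{b,a}$ with at most $s$ rows and $s$ columns has norm at most $K\alpha$, which is (d).

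**(e)** Condition on layers $0,\dots,L-2$. Let $u_i$ be the vector $\bar h_{L-2}$ for input $x_i$, and let $\rho_{ij}$ be the cosines between these vectors. Let $\zeta_r$ be the $r$-th row of $\bar W_{L-1}$, and let $v_r\sim\mathcal N(0,\mathrm{Id}/d)$ be the $r$-th column of $\bar W_L$. Take a unit vector $g=(g_i)_{i\le n}$. Keeping only the derivatives with respect to $W_{L-1}$ gives
$$\|J_{\bar W}^\top g\|^2\ge\frac1d\sum_{r=1}^mZ_r,\qquad Z_r=d\,\Big\|\sum_i\langle v_r,g_i\rangle\mathbf 1\{\langle\zeta_r,u_i\rangle\ge0\}\,u_i\Big\|^2 .$$
The $Z_r$ are i.i.d., and
$$\mathbb EZ_r=\sum_{i,j}H_{ij}\|u_i\|\|u_j\|\langle g_i,g_j\rangle,\qquad H_{ij}=\frac{\rho_{ij}}4+\frac{\rho_{ij}\arcsin\rho_{ij}}{2\pi}=\frac{\rho_{ij}}4+\sum_{p\ge1}\beta_p\rho_{ij}^{2p}.$$
The Taylor series of $\arcsin$ gives $\beta_p\ge cp^{-3/2}$.

Every entrywise power of the Gram matrix $(\rho_{ij})$ is positive semidefinite. For $p\ge p_0:=\lceil4\delta^{-2}\log2n\rceil$, part (a) bounds the off-diagonal entries of $(\rho_{ij}^{2p})$ by $1/(2n)$, so this matrix is at least $\frac12\mathrm{Id}$. Summing over $p\ge p_0$ gives $H\succeq cp_0^{-1/2}\,\mathrm{Id}$. Since $\|u_i\|\ge\frac12$, we obtain $\mathbb EZ_r\ge2\lambda$ when $c_1$ is small.

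Also $Z_r\le4nd\sum_i\langle v_r,g_i\rangle^2$, so $Z_r$ has sub-exponential norm at most $Cn$. Consider the quadratic form $g\mapsto\frac1m\sum_r(Z_r-\mathbb EZ_r)$. By Bernstein's inequality, its absolute value is at most $\lambda/2$ on a $1/4$-net, except with probability $2\cdot9^{nd}e^{-cm\lambda^2/n^2}$. Its absolute value is then at most $\lambda$ on the whole sphere, which proves (e).

Finally, sum the failure probabilities over inputs and layers. By (B.1) and $n,L\le m$, the total is $O(m^{-2})$, which is at most $1/(2m)$. ∎

## C Proof of Jacobian Bounds

We work on the event of Lemma B.1, and the rest of the argument is deterministic. Put
$$M=6K\sqrt L,\qquad \omega_0=\frac{\alpha^3}{50M}.$$

**Lemma C.1.** For every training input, every $W\in\mathcal B(\bar W,\omega_0)$, every $\Delta$ with $\|\Delta\|_F\le1$ and every $0\le b\le L$, the vectors $y_b=y_b(W,\Delta)$ and $\bar y_b=y_b(\bar W,\Delta)$ satisfy
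$$\|y_b\|_*\le M,\qquad \|y_b-\bar y_b\|_*\le2LK\alpha M .$$

*Proof.* Put $Q_{b,a}=P_{b,a}\bar D_a$ for $a<b$, and $Q_{b,b}=\mathrm{Id}$. By Lemma B.1(d) and Fact 2, $\|Q_{b,a}v\|_*\le2K\|v\|$ for all $v$. Unrolling (5.1) at initialization gives
$$\|\bar y_b\|_*=\Big\|\sum_{a=0}^bQ_{b,a}U_a\bar h_{a-1}\Big\|_*\le4K\sqrt{L+1}\le\tfrac56M. \tag{C.1}$$

We use induction on $b$, for all $W$ and $\Delta$ at once. The case $b=0$ holds because $y_0=\bar y_0$. Suppose the claim holds for all $a<b$. Applying Fact 1 to the segment from $\bar W$ to $W$ gives
$$\|z_a-\bar z_a\|_*\le M\omega_0=\alpha^3/50\qquad(a<b).$$
At each coordinate $r$ where $D_a$ and $\bar D_a$ differ, $|z_{a,r}-\bar z_{a,r}|\ge|\bar z_{a,r}|$. By Lemma B.1(c), there are fewer than $s$ such coordinates. Therefore
$$(D_a-\bar D_a)y_a\ \text{ is $s$-sparse, with Euclidean norm at most }\|y_a\|_*\le M. \tag{C.2}$$
Fact 2 also gives $\|y_a\|\le2M/\alpha$ and $\|h_a-\bar h_a\|\le\|z_a-\bar z_a\|\le2M\omega_0/\alpha$.

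Subtract the recursions (5.1) at $W$ and at $\bar W$. For $1\le a\le b$,
$$y_a-\bar y_a=\bar V_a\bar D_{a-1}(y_{a-1}-\bar y_{a-1})+\bar V_a(D_{a-1}-\bar D_{a-1})y_{a-1}+e_a,$$
where
$$e_a=U_a(h_{a-1}-\bar h_{a-1})+(V_a-\bar V_a)D_{a-1}y_{a-1}.$$
Unrolling this identity yields
$$y_b-\bar y_b=\sum_{a=0}^{b-1}P_{b,a}(D_a-\bar D_a)y_a+\sum_{a=1}^bQ_{b,a}e_a .$$
By (C.2) and Lemma B.1(d), the first sum has $\|\cdot\|_*$-norm at most $LK\alpha M$. For the second sum, the bounds following (C.2) and Cauchy–Schwarz over the layers give
$$\sum_{a=1}^b\|e_a\|\le4\sqrt L\,M\omega_0/\alpha\le\sqrt L\,\alpha^2 .$$
Hence
$$\|y_b-\bar y_b\|_*\le LK\alpha M+2K\sqrt L\,\alpha^2\le2LK\alpha M .$$
By (B.2) this is at most $M/6$, so (C.1) gives $\|y_b\|_*\le M$. ∎

*Proof of Lemma 4.3.* The output bound is Lemma B.1(b). Put $\mu_0=\frac12\sqrt{\lambda m/d}$. Take $b=L$ in Lemma C.1, where $\|\cdot\|_*$ is the Euclidean norm, and stack the $n$ inputs. For $W\in\mathcal B(\bar W,\omega_0)$, using (B.2), we obtain
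$$\|J_W\|\le M\sqrt{\frac{nm}{2d}},\qquad \|J_W-J_{\bar W}\|\le12K^2L^{3/2}\alpha\sqrt{\frac{nm}{2d}}\le\frac{\mu_0}8 .$$
Thus $\|J_W-J_{W'}\|\le\mu_0/4$ on the ball. Lemma B.1(e) gives $\|J_W^\top g\|\ge(2\mu_0-\mu_0/8)\|g\|\ge\mu_0\|g\|$.

We take $\mu=\mu_0$. Since $K^2\le C\nu$, we have $M^2nm/(2d)\le\Lambda^2$ and
$$\omega_0^2=\frac{\alpha^6}{300^2K^2L}\ge\frac{c\,\delta^3}{n^3L^{10}\nu^{10}}=\omega^2 .$$
∎

## D The Smoothness Property

*Proof of Lemma 4.4.* The function $\Phi$ is an average of functions $\log\sum_je^{\phi_j}$ with $\phi_j=q_i^\top(k_j-k_i)$, so it suffices to treat one of them. Differentiate at a point of norm at most $B$, in a unit direction with query components $u_i$ and key components $v_i$. By Cauchy–Schwarz,
$$|\phi_j'|=|u_i^\top(k_j-k_i)+q_i^\top(v_j-v_i)|\le\sqrt2B,\qquad |\phi_j''|=2|u_i^\top(v_j-v_i)|\le\sqrt2 .$$
Let $p_j=e^{\phi_j}/\sum_re^{\phi_r}$. The first derivative of $\log\sum_je^{\phi_j}$ is $\sum_jp_j\phi_j'$, which has absolute value at most $2B$. The second derivative is
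$$\sum_jp_j\phi_j''+\sum_jp_j(\phi_j')^2-\Big(\sum_jp_j\phi_j'\Big)^2\le\sqrt2+2B^2\le4B^2 .$$
∎
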